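# On the limits of polynomial solutions of parameter-dependent convex programs with partial information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bliman and Prieur proved that nothing is lost by restricting a strictly feasible convex program to polynomial solutions, when it depends continuously on parameters in an arbitrary compact set. We study what remains of this result when each decision may use only some of the parameters. We consider the worst-case minimization of a rational convex piecewise linear cost, with decisions in $[-1,1]$ and parameters in a finite union of rational polytopes. The optimal value and the best value of polynomial solutions can be any two real numbers $\alpha\le\beta$ such that $\alpha$ is computable from below and $\beta$ from above. No other pair occurs, and two information sets suffice. Consequently, neither value can be approximated by an algorithm, although the decisions are bounded, and convergence with the degree can be slower than every computable rate.

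## 1 Introduction

When the data of a convex program depend on uncertain parameters, the decisions become functions of these parameters. A common way to return to finite dimension is to look for polynomial functions of increasing degree. Extending a result on linear matrix inequalities [4], Bliman and Prieur [5] showed that the conservativeness of this method tends to zero. Their parameter set is any compact set, and need not be convex or connected.

Two orders of quantifiers are distinguished in [5]: the decisions are taken either before or after the parameters are known. Both are special cases of the model of adjustable robust optimization in which each decision observes its own subset of the parameters [2, Ch. 14]. These subsets are nested in multistage problems, but in general not in decentralized ones. Polynomial solutions give upper bounds on the optimal value [3], and finite sets of scenarios give lower bounds [9]. One would like to extend [5] by showing that the two bounds meet, or at least by estimating the degree needed to approach the best polynomial value.

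We show that neither is possible, even for linear constraints with constant coefficients and bounded decisions. The limits of the two families of bounds are subject to three obvious restrictions: the first is computable from above, the second is computable from below, and the second does not exceed the first. We construct a program for every pair of numbers meeting these restrictions. The construction uses two non-nested information sets and a nonconvex polyhedral parameter set of large dimension.

The closest earlier results that we know are of two kinds. First, gaps between arbitrary and measurable solutions of convex conditions occur in Sternfeld's work on sums of function algebras [16], and in the paradoxical colouring rules of Batu, Simon and Tomkowicz [1]. Second, finite decentralized decision problems are NP-hard [18], and exact questions on self-affine sets are undecidable [7, 12]. The latter proofs write a computation in the digits of a real number. An error in a distant digit then has a very small effect, so this encoding alone is no obstacle to approximation. Our main tool is a linear test with bounded unknowns, in which an illegal digit costs a fixed amount wherever it occurs.

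Several ideas come from other fields. Semicomputable numbers characterize the entropies of multidimensional shifts of finite type [10], and two families of bounds fail to meet, for reasons of computability, in nonlocal games [11]. Our test is inspired by linearity testing [6] and by the comparison of valuations in proofs of relative property (T) [15]. We also borrow the simulation of machines in the hyperbolic plane [14] and the reduction to two provers [8]. No theorem of these papers is needed below.

Section 2 states the main result, Theorem 1, and the lower bounds that follow from it, Corollary 2. Theorem 3 describes cases in which the result of [5] survives, and gives an explicit counterexample with two scalar parameters. Section 3 contains the proofs.

## 2 Values of polynomial solutions

Let $K\subset\mathbb R^m$ be nonempty and compact, and let $I_1,\dots,I_p\subset\{1,\dots,m\}$ be *information sets*. They are *nested* if any two are comparable for inclusion. A *rule* is a map $x:\mathbb R^m\to\mathbb R^p$ whose component $x_j(\delta)$ depends only on $\delta_{I_j}=(\delta_i)_{i\in I_j}$. No regularity is assumed.

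A *bounded polyhedral program* consists of information sets, a finite union $K$ of rational polytopes, and a function $g(x,\delta)$ which is the maximum of finitely many affine functions of $(x,\delta)$ with rational coefficients. A rule is *admissible* if $\|x(\delta)\|_\infty\le1$ on $K$, and its *cost* is $\sup_{\delta\in K}g(x(\delta),\delta)$. We write

- $\gamma$ for the infimum of the costs of all admissible rules;
- $\gamma_d$ for the infimum over admissible polynomial rules of degree at most $d$, and $\gamma_\infty=\lim_d\gamma_d$;
- $\gamma^{(k)}$ for the supremum of the optimal values obtained when $K$ is replaced by a nonempty subset with at most $k$ points.

Thus $\gamma^{(k)}\le\gamma\le\gamma_\infty\le\gamma_d$. When every decision observes every parameter, the proof of [5, Corollary 2] gives $\gamma=\gamma_\infty$.

A real number is *lower* (resp. *upper*) *semicomputable* if it is the limit of a computable nondecreasing (resp. nonincreasing) sequence of rationals.

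**Theorem 1.** *(i) For every bounded polyhedral program, $\gamma=\sup_k\gamma^{(k)}$, and $\gamma_\infty$ is the infimum of the costs of admissible Borel rules. The number $\gamma$ is lower semicomputable and $\gamma_\infty$ is upper semicomputable.*

*(ii) Let $\alpha\le\beta$, with $\alpha$ lower semicomputable and $\beta$ upper semicomputable. There is a bounded polyhedral program, with two distinct information sets, such that*
$$\gamma=\alpha,\qquad\gamma_\infty=\beta .$$
*Its data can be computed from algorithms for the two approximating sequences.*

By (i), the theorem can be read without reference to nonmeasurable rules. The number $\gamma$ is the best lower bound given by finitely many scenarios, and $\gamma_\infty$ is the best cost of measurable decisions.

**Corollary 2.** *(i) There is a bounded polyhedral program such that, for every computable nonincreasing sequence of positive rationals $\varepsilon_d\to0$,*
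$$\gamma_d-\gamma_\infty\ge\varepsilon_d\quad\text{for all large }d.$$

*(ii) No algorithm distinguishes the bounded polyhedral programs with $(\gamma,\gamma_\infty)=(0,1)$ from those with $(\gamma,\gamma_\infty)=(0,0)$. The same holds with $(1,1)$ in place of $(0,0)$.*

*(iii) Among bounded polyhedral programs with $\gamma=\gamma_\infty=0$, the least $d$ such that $\gamma_d<1$ is not bounded by any computable function of the size of the data.*

The first two parts of the next statement are elementary. They explain why the construction uses both non-nested information and a nonconvex set $K$. As in [5], $\mathcal C\subset\mathbb R^n$ is a closed convex pointed cone with nonempty interior, $\mathcal C$-convexity is convexity for the order defined by $\mathcal C$, and $a<_{\mathcal C}0$ means $-a\in\operatorname{int}\mathcal C$.

**Theorem 3.** *(i) Let $K$ be compact, and let $G:\mathbb R^p\times K\to\mathbb R^n$ be continuous and $\mathcal C$-convex in its first variable. If the information sets are nested and some rule satisfies $G(x(\delta),\delta)<_{\mathcal C}0$ on $K$, then some polynomial rule does. In particular, $\gamma=\gamma_\infty$ for nested bounded polyhedral programs.*

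*(ii) If the set $K$ of a bounded polyhedral program is convex with nonempty interior, then $\gamma_d-\gamma=O(d^{-1/3})$, whatever the information sets.*

*(iii) Let $N\ge3$ and let $q\ge N^2$ be prime. Let $K\subset\mathbb R^2$ be the union of the arcs*
$$K_k=\{(k+\tau,\,k+q/\tau):1\le\tau\le q\},\qquad 0\le k<N,$$
*and put $P_k(\delta)=(\delta_1-k)(\delta_2-k)-q$. Consider on $K$ the following system, with unknowns $x_k(\delta_1)$ and $x'_k(\delta_2)$:*
$$x_k>0,\quad x'_k>0,\quad x_k+x'_k>1-P_k(\delta)^2\quad(0\le k<N),\qquad \sum_kx_k<\lambda,\quad\sum_kx'_k<\lambda. \tag{1}$$
*It has a solution for every $\lambda>1$. It has no Borel solution, and hence no polynomial one, if*
$$\lambda\le\frac N2\cdot\frac{\ln q}{\ln q+N-1}.$$

The last bound exceeds $1$ already for $N=3$ and $q=59$. Given two incomparable information sets, one can take for $\delta_1$ and $\delta_2$ a parameter observed by only the first and only the second, and set the other parameters to zero. Hence (i) extends to no non-nested family of information sets, if each set may be used by several decisions. We do not know whether Corollary 2 has an analogue with only two scalar parameters.

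## 3 Proof of the results

### 3.1 Proof of Theorem 1

We begin with (i). By Tychonoff's theorem, the rules with values in $[-1,1]^p$ form a compact space for pointwise convergence. Its closed subsets
$$\{x:g(x(\delta),\delta)\le\textstyle\sup_k\gamma^{(k)}\},\qquad\delta\in K,$$
have the finite intersection property. Hence $\gamma=\sup_k\gamma^{(k)}$.

The numbers $\gamma^{(k)}$ and $\gamma_d$ are defined by first-order formulas over the reals with rational coefficients. By Tarski's decision procedure [17], they can be computed to any accuracy, uniformly in $k$ and $d$. This gives both semicomputability statements.

Let $U\subset C(K)$ consist of the functions $\varphi$ such that $\varphi(\delta)>g(x(\delta),\delta)$ on $K$ for some admissible polynomial rule $x$. The set $U$ is nonempty, open, convex and stable under addition of nonnegative functions. It does not contain the constant $\gamma_\infty$. The Hahn–Banach and Riesz theorems therefore give a probability measure $\mu$ on $K$ such that
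$$\int g(x(\delta),\delta)\,d\mu(\delta)\ge\gamma_\infty \tag{2}$$
for every admissible polynomial rule. By the theorems of Lusin and Weierstrass, each component $x_j$ of an admissible Borel rule is the $\mu$-almost everywhere limit of polynomials in $\delta_{I_j}$ bounded by $1$ on $K$. By dominated convergence, (2) holds for admissible Borel rules too. This proves (i).

We turn to (ii). Let $\alpha_k\uparrow\alpha$ and $\beta_k\downarrow\beta$ be the approximating sequences. An increasing rational affine change of the cost allows us to assume $0<\alpha\le\beta<1/4$. The construction has four steps.

#### Step 1. A linear test for a Cantor set

Put $B=100$, $A=\operatorname{diag}(B,B^2)$ and $\mathbf 1=(1,1)$. We use the maximum norm on $\mathbb R^2$ and write its points as $s=(s',s'')$. Let $D$ be the union of the two closed squares of radius $1/10$ centred at $\pm\mathbf 1$. For $s\in D$, let $\sigma(s)\mathbf 1$ be the centre of the square containing $s$, and set
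$$Ts=A(s-\sigma(s)\mathbf 1).$$
The *code* of a sign sequence $y=(y(n))_{n\ge0}$ is
$$[y]=\sum_{n\ge0}y(n)A^{-n}\mathbf 1 .$$
It lies in $D$, one has $\sigma([y])=y(0)$, and $T[y]$ is the code of the shifted sequence. Let $\Gamma$ be the set of codes.

For $s\in\mathbb R^2$, let $\nu(s)$ be the least $n\ge0$ with $T^ns\notin D$. The identity
$$s=\sum_{n<k}\sigma(T^ns)A^{-n}\mathbf 1+A^{-k}T^ks,\qquad k\le\nu(s),$$
shows that $\nu(s)=\infty$ exactly when $s\in\Gamma$.

Let $F=\{\pm1\}^8$. For $z=(z_1,\dots,z_8)\in(\mathbb R^2)^8$ and $f\in F$, put
$$z(f)=\sum_if_iz_i,\qquad \bar z=\sum_iz_i.$$
The set $Z=\{z:z(f)\in D\text{ for all }f\in F\}$ is a finite union of rational polytopes. For $u:\mathbb R^2\times\mathbb R^2\to\mathbb R$ and $z\in Z$, define
$$\Lambda_u(z)=4\sum_{f\perp h}\Big(u\big(z(f),z(h)\big)-u\big(Tz(f),z(h)\big)\Big),$$
where the sum is over the ordered orthogonal pairs in $F$.

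A random sign sequence is called *uniform* if its terms are independent fair signs. It is *uniform of period $L$* if its first $L$ terms are independent fair signs and are then repeated periodically.

**Lemma 4.** *(a) There is a Borel function $u$, with $|u|\le1$, such that $\Lambda_u\ge0$ on $Z$ and $\Lambda_u(z)\ge1$ whenever $\bar z\notin\Gamma$.*

*(b) There is a function $u$, not required to be Borel, which has the other properties in (a) and also satisfies $\Lambda_u(z)\ge1$ whenever the first coordinate of $\bar z$ is irrational.*

*(c) If $y$ is uniform, there is a random $z\in Z$ with $\bar z=[y]$ and $\mathbb E\Lambda_u(z)=0$ for every bounded Borel $u$. If $y$ is uniform of period $L$, one can take $z$ with finitely many values, and the equality holds for every $u$.*

*Proof.* We use the following fact:
$$\text{a subset of $F$ containing no orthogonal pair has density at most }1/8. \tag{3}$$
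Indeed, multiply $f\in F$ coordinatewise by each of the eight rows of a Hadamard matrix. The resulting vectors are pairwise orthogonal, so at most one belongs to the subset. Averaging over $f$ gives (3).

(a) Call $f\perp h$ a *tie* for $z$ if $\nu(z(f))$ and $\nu(z(h))$ are finite and differ by at most $1$. We claim that every $z\in(\mathbb R^2)^8$ with $\min_f\nu(z(f))<\infty$ has a tie. The proof is by induction on this minimum.

Call $f$ *bad* if $\nu(z(f))\le1$, and *good* otherwise. Two orthogonal bad vectors form a tie. By (3), we may therefore assume that at least $7/8$ of the vectors are good. For good $f$ we have $Tz(f)\in D$, and so
$$\|z(f)-\sigma(z(f))\mathbf 1\|\le1.1/B=0.011 .$$
For each $i$, some two good vectors differ only in coordinate $i$. Subtracting the corresponding values of $z(\cdot)$ gives $\|z_i-k_i\mathbf 1\|\le0.011$ for some $k_i\in\{-1,0,1\}$. Consequently
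$$\|z(f)-\langle f,k\rangle\mathbf 1\|\le0.088\qquad\text{for all }f\in F. \tag{4}$$
In particular, the integer $\langle f,k\rangle$ equals $\pm1$ for every good $f$.

Let $l$ be the number of nonzero entries of $k$. The proportion of $f$ with $\langle f,k\rangle=\pm1$ is $0$ for even $l$, and is $3/4$, $5/8$, $35/64$ for $l=3,5,7$. Since it is at least $7/8$, we have $l=1$. By (4), every $z(f)$ lies in $D$, with $\sigma(z(f))=\langle f,k\rangle$. Thus the minimum is positive, and
$$Tz(f)=\tilde z(f),\qquad\text{where }\tilde z_i=A(z_i-k_i\mathbf 1).$$
Passing from $z$ to $\tilde z$ lowers all finite values of $\nu$ by one. By induction $\tilde z$ has a tie, which is also a tie for $z$. The claim is proved.

Define $V_\nu(s,t)=\max\{-2,\min\{1,\nu(s)-\nu(t)\}\}$ if $\nu(s)$ and $\nu(t)$ are both finite, and $V_\nu(s,t)=0$ otherwise. For $s\in D$ we have $\nu(Ts)=\nu(s)-1$. Hence $V_\nu(s,t)-V_\nu(Ts,t)$ equals $1$ if $\nu(s)$ and $\nu(t)$ are finite and differ by at most $1$, and equals $0$ otherwise. For $u=V_\nu/4$, the number $\Lambda_u(z)$ therefore counts the ties. Since $\bar z$ is one of the $z(f)$, this proves (a).

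(b) Choose a basis of $\mathbb R$ over $\mathbb Q$ containing $1$. For $s\in\mathbb R^2$, let $|s|_*$ be the sum of the absolute values of the coefficients of $s'$ in this basis, omitting the coefficient of $1$. This is a seminorm over $\mathbb Q$, which vanishes exactly when $s'$ is rational. On $D$ it satisfies $|Ts|_*=B|s|_*$. Thus
$$\nu_*(s)=\lfloor-\log_B|s|_*\rfloor\in\mathbb Z\cup\{\infty\}$$
satisfies $\nu_*(Ts)=\nu_*(s)-1$ on $D$.

Suppose $|\bar z|_*>0$, and let $i$ maximize $|z_i|_*$, with maximum $a>0$. All $f$ satisfy $|z(f)|_*\le8a$. Of two vectors differing only in coordinate $i$, at least one satisfies $|z(f)|_*\ge a$. By (3), there is an orthogonal pair for which both values lie in $[a,8a]$. This pair is a tie with respect to $\nu_*$. Hence $u=(V_\nu+V_{\nu_*})/4$ has the required properties.

(c) Choose indices $i_n\in\{1,\dots,8\}$ uniformly, independently of each other and of $y$. In the periodic case, choose the first $L$ in this way and repeat them. Put
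$$z_i=\sum_{n:\,i_n=i}y(n)A^{-n}\mathbf 1 .$$
Then $z(f)$ is the code of $(y(n)f_{i_n})_n$, so $z\in Z$ and $\bar z=[y]$. If $f\perp h$, the pair $(y(n)f_{i_n},y(n)h_{i_n})$ is uniform on $\{\pm1\}^2$. Therefore $z(f)$ and $z(h)$ are independent, and the law of $z(f)$ is invariant under $T$. Every summand of $\Lambda_u(z)$ has mean zero. ∎

#### Step 2. Writing a computation in a word

Let $\Delta$ be a finite alphabet with a distinguished letter $\triangleright$, and let $R\subset\Delta^4$. A word $w=(w_n)_{n\ge0}$ is *valid up to $N$* if
$$w_0=\triangleright\qquad\text{and}\qquad(w_n,w_{n+1},w_{2n},w_{2n+1})\in R\quad(0\le n\le N).$$
It is *valid* if this holds for every $N$. Each letter will carry a digit $0$ or $1$, and some letters will be *flagged*. We write $\epsilon_n$ for the digit of $w_n$, and call $\sum_n\epsilon_n2^{-n-1}$ the *value* of $w$.

**Lemma 5.** *These data can be constructed so that:*

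*(a) the set of values of valid words is $[0,\beta]$, and no valid word is eventually periodic;*

*(b) every valid word of value less than $\alpha$ contains a flagged letter;*

*(c) if $w$ is valid up to $N$ and $w_N$ is flagged, then $\sum_{n<N}\epsilon_n2^{-n-1}+2^{-N}\le\alpha$.*

*Proof.* The only quadruple containing $\triangleright$ is $(\triangleright,w_1,\triangleright,w_1)$, for a fixed letter $w_1$. Both letters carry the digit $0$. The digits $\epsilon_n$ with $n\ge2$ are free.

Call the positions $2^k\le n<2^{k+1}$ *row $k$*, and call $2n$ and $2n+1$ the left and right children of $n\ge1$. Besides its digit, the letter at such a position has four fields.

The first field is an end mark. It is present at position $1$ and is inherited by right children only, so it marks the last position of each row.

The second is a memory bit $b_n$, with
$$b_1=0,\qquad b_{2n}=b_n,\qquad b_{2n+1}=\epsilon_n.$$
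If $1\le n<2^k$, some position $(2n+1)2^j$ lies in row $k$, and its memory bit is $\epsilon_n$. Hence the memory bits of row $k$ determine
$$\lambda_k=\sum_{n<2^k}\epsilon_n2^{-n-1}.$$
Take a deterministic Turing machine with one tape, infinite to the right, which reads these $2^k$ bits and computes $k$ and $\lambda_k$. It halts in the state *reject* if $\lambda_k>\beta_k$, in the state *flag* if $\lambda_k+2^{-2^k}\le\alpha_k$, and in the state *continue* otherwise.

The third field is either void or a tape cell of this machine, possibly carrying the head and its state. The nonvoid cells of a row spell a configuration. Row $0$ holds the initial configuration on input $b_1$. The following row is prescribed in each case.

- After a nonhalting configuration comes the next configuration. Left children inherit the updated cells of their parents. Right children are void, except that the right child of the last nonvoid cell becomes a new blank cell, onto which the head may move.
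- After a configuration in state *flag* or *continue* comes a row without void cells, holding the initial configuration on its own memory bits.
- No row may follow the state *reject*.

Read two consecutive rows as a word of triples (parent, left child, right child). The requirements above define a regular language, because a machine step is local once void cells are skipped. The fourth field stores the state, before position $n$ is read, of a finite automaton recognizing this language. The quadruple at $n$ enforces its transition. At an end mark, it requires acceptance and resets the state at $n+1$. This defines $R$. The flagged letters are those carrying the head in state *flag*.

In a valid word, the machine is restarted infinitely often and never rejects. Thus $\lambda_k\le\beta_k$ for infinitely many $k$, and the value is at most $\beta$. Conversely, a binary expansion of $\lambda\in[0,\beta]$ begins with two zeros and never causes a rejection, so it determines a valid word. The end marks exclude eventual periodicity. This proves (a).

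If the value is less than $\alpha$, then $\lambda_k+2^{-2^k}\le\alpha_k$ for all large $k$. This proves (b).

Finally, validity up to $N$ forces all rows, up to and including that of $N$, to hold the prescribed configurations. A flag at $N$ therefore comes from a run started in a row $k$ with $2^k\le N$ and $\lambda_k+2^{-2^k}\le\alpha$. This proves (c). ∎

#### Step 3. Masking the word by random signs

Lemma 4(c) applies to uniform sequences, whereas the words of Lemma 5 are deterministic. We therefore represent a word by several sign sequences $y_0,\dots,y_M$, each of which is uniform when taken alone. They will be subject to equations of four types, where $n$ ranges over the nonnegative integers:
$$\textstyle\sum_ic_iy_i(n)=0,\qquad\text{with }c_i\in\mathbb Z,\ \sum_i|c_i|\le6; \tag{5}$$
$$y_i(n+1)=y_j(n); \tag{6}$$
$$y_i(2n)=y_j(n),\qquad y_i(2n+1)=y_k(n); \tag{7}$$
$$y_i(0)=y_j(0). \tag{8}$$
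The *height* of one of these scalar equalities is the largest position occurring in it. For $y=(y_0,\dots,y_M)$, put
$$\xi(y)=\sum_{n:\,y_1(n)=y_0(n)}2^{-n-1},\qquad N(y)=\inf\{n:y_2(n)=y_0(n)\}\le\infty.$$

**Lemma 6.** *One can construct a finite system of equations of types (5)–(8) such that:*

*(a) every solution satisfies $\xi(y)\le\beta$, and has a component which is not eventually periodic;*

*(b) if $N(y)<\infty$ and all equalities of height at most $2N(y)+1$ hold, then $\xi(y)\le\alpha$;*

*(c) for each $\lambda\in[0,\beta]$ there is a random solution with $\xi(y)=\lambda$, all of whose components are uniform. If $\lambda<\alpha$, then $N(y)$ is a finite constant.*

*Proof.* Take an unknown $y_Q$ for each $Q\subset R$, and write $r=y_R$. For disjoint $Q$ and $Q'$, impose
$$y_{Q\cup Q'}=y_Q+y_{Q'}+r .$$
At position $n$, these equations say that $Q\mapsto(1+r(n)y_Q(n))/2$ is an additive $\{0,1\}$-valued set function of total mass $1$. Equivalently, there is a unique $\rho_n\in R$ such that
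$$y_Q(n)=r(n)\iff\rho_n\in Q. \tag{9}$$
Number the entries of quadruples from $0$ to $3$, and let $w_n$ be entry $0$ of $\rho_n$. Let $Q(l,c)$ be the set of elements of $R$ whose entry $l$ is the letter $c$. One equation of type (8) imposes $w_0=\triangleright$.

Put $\phi_1(n)=n+1$, $\phi_2(n)=2n$ and $\phi_3(n)=2n+1$. Equations (6) and (7) introduce further unknowns $y_Q^{l}=y_Q\circ\phi_l$. The identity $\rho_n=(w_n,w_{n+1},w_{2n},w_{2n+1})$ is then expressed by
$$y_R\,y_{Q(l,c)}=y^l_R\,y^l_{Q(0,c)}\qquad(l=1,2,3,\ c\in\Delta). \tag{10}$$
Each equation (10) has the form $a_1b_1=a_2b_2$. We replace it by two equations of type (5), with four new unknowns $a,b,o_1,o_2$:
$$a_i+b_i+a-b=2o_i\qquad(i=1,2). \tag{11}$$
At a given position, the left side equals $\pm2$ exactly when $a_ib_i=ab$. Hence (11) implies (10).

Let $y_0=r$. Let $y_1$ and $y_2$ be the unknowns $y_Q$ for the set $Q$ of quadruples whose entry $0$ carries the digit $1$, respectively is flagged.

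A solution defines a valid word of value $\xi(y)$. This word would be eventually periodic if all components of $y$ were. Thus (a) follows from Lemma 5(a).

Under the assumptions of (b), with $N=N(y)$, the quadruples $\rho_n$ are defined for $n\le2N+1$. Extended arbitrarily, the word $w$ is valid up to $N$ and flagged at $N$. Lemma 5(c) gives $\xi(y)\le\alpha$.

For (c), take a valid word of value $\lambda$ and a uniform sequence $r$, and define the $y_Q$ by (9). Each is the product of $r$ with a deterministic sequence, so it is uniform, and so is each $y^l_Q$. In (11), the sequence $\theta=a_1b_1=a_2b_2$ is deterministic. Take $a$ uniform and independent of $r$, and put $b=a\theta$. Then $o_i$ equals $a_i$ at the positions where $\theta=1$, and equals $a$ elsewhere, so it is uniform too. The last assertion follows from Lemma 5(b). ∎

#### Step 4. The program

For $s_0,\dots,s_M\in D$, associate with equations (5)–(8) the respective *residuals*
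$$\sum_ic_is_i',\qquad s_i'-\sigma(s_i)-B^{-1}s_j',\qquad s_i'-s_j''-B^{-1}s_k'',\qquad\sigma(s_i)-\sigma(s_j).$$
For every equation of the system in Lemma 6, we require
$$|\text{residual}|\le B^{-2}\,|s_0''+s_2''|. \tag{12}$$

Suppose that $s_i=[y_i]$ for all $i$, and write $N=N(y)$. Each residual has the form $\sum_le_lB^{-l}$. Here $e_l$ is the defect of the scalar equality of height $l$, or zero if there is none. It is an integer with $|e_l|\le6$. If the first nonzero defect has height $l$, the absolute value of the residual lies in $[\frac12B^{-l},7B^{-l}]$. The right side of (12) is zero if $N=\infty$, and otherwise lies in $[B^{-2N-2},3B^{-2N-2}]$. We obtain three facts.

- (F1) If $N=\infty$, then (12) implies that $y$ is a solution.
- (F2) If $N<\infty$, then (12) implies all equalities of height at most $2N+1$.
- (F3) If $y$ is a solution, or if $N<\infty$ and all equalities of height at most $2N+2$ hold, then (12) holds.

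Let $\Omega$ be the set of
$$\omega=(z^0,\dots,z^M,t_0,t_1)\in Z^{M+1}\times D^2$$
such that the points $s_i=\overline{z^i}$ satisfy (12). Splitting according to the values of $\sigma$ and the sign of $s_0''+s_2''$ shows that $\Omega$ is a finite union of rational polytopes.

Let $\chi(t_0,t_1)$ be $1$ if $\sigma(t_0)=\sigma(t_1)$, and $0$ otherwise. For $u,v:\mathbb R^4\to[-1,1]$, define on $\Omega$
$$\Phi_{u,v}(\omega)=v(s_0,s_1)+\big(\chi(t_0,t_1)+v(Tt_0,Tt_1)-2v(t_0,t_1)\big)-\sum_{i=0}^M\Lambda_u(z^i). \tag{13}$$
We shall prove that
$$\inf_{u,v}\ \sup_\Omega\Phi_{u,v}=\alpha,\qquad\inf_{u,v\text{ Borel}}\ \sup_\Omega\Phi_{u,v}=\beta. \tag{14}$$

*Upper bounds.* Take the Borel function
$$v(s,t)=\sum_{0\le n<\min\{\nu(s),\nu(t)\}}2^{-n-1}\chi(T^ns,T^nt)\in[0,1].$$
It makes the large parenthesis in (13) vanish, and it satisfies $v([y_0],[y_1])=\xi(y)$.

Take $u$ from Lemma 4(a). If some $s_i\notin\Gamma$, then $\Phi_{u,v}(\omega)\le0$. Otherwise $s_i=[y_i]$ for all $i$, and $\Phi_{u,v}(\omega)\le\xi(y)$. When $N(y)<\infty$, this is at most $\alpha$, by (F2) and Lemma 6(b). When $N(y)=\infty$, it is at most $\beta$, by (F1) and Lemma 6(a). So the Borel infimum is at most $\beta$.

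Now take $u$ from Lemma 4(b) instead. Only the last case changes. Some $y_i$ is not eventually periodic, so the first coordinate of $[y_i]$ is irrational, and $\Phi_{u,v}(\omega)\le0$. So the unrestricted infimum is at most $\alpha$.

*Lower bounds.* Let $u,v$ be Borel. Take the random solution $y$ of Lemma 6(c) with $\lambda=\beta$, and construct $z^i$ from $y_i$ by Lemma 4(c). Independently, choose $n\ge0$ with probability $2^{-n-1}$, and put $(t_0,t_1)=(T^ns_0,T^ns_1)$. By (F3), this defines a random point $\omega\in\Omega$.

The numbers $v_n=v(T^ns_0,T^ns_1)$ are bounded, so
$$\sum_{n\ge0}2^{-n-1}(v_{n+1}-2v_n)=-v_0.$$
The terms of (13) containing $v$ therefore cancel in expectation. Those containing $u$ have mean zero by Lemma 4(c). Hence
$$\sup_\Omega\Phi_{u,v}\ge\mathbb E\,\Phi_{u,v}(\omega)=\mathbb E\,\xi(y)=\beta .$$

Next let $u,v$ be arbitrary, and let $0\le\lambda<\alpha$. Take the random solution of Lemma 6(c) with $\xi(y)=\lambda$, and an integer $L\ge2N(y)+3$. Let $\tilde y$ be the periodic repetition of the first $L$ terms of $y$. Its components are uniform of period $L$, and
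$$N(\tilde y)=N(y),\qquad\xi(\tilde y)\ge\lambda-2^{-L}.$$
All equalities of height less than $L$ still hold, so (F3) applies. The preceding construction now gives a random $\omega\in\Omega$ with finitely many values. The same calculation requires no measurability, and yields $\sup_\Omega\Phi_{u,v}\ge\lambda-2^{-L}$. Letting $L\to\infty$ and $\lambda\to\alpha$ completes the proof of (14).

*Reduction to two information sets.* Put $(u_1,u_2)=(u,v)$ and list the terms of (13):
$$\Phi_{u,v}(\omega)=\chi(t_0,t_1)+\sum_{j=1}^Jc_j\,u_{k_j}(\pi_j\omega),\qquad c_j\in\mathbb Z,\quad|c_j|\le4.$$
On each of the polytopes forming $\Omega$, the function $\chi$ is constant and the maps $\pi_j:\Omega\to\mathbb R^4$ are rational affine. Let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^J$, and set
$$K=\big\{\big(\omega,\ \pi_j\omega,\ \chi(t_0,t_1),\ \mathbf e_j\big):\omega\in\Omega,\ 1\le j\le J\big\}.$$
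This is a finite union of rational polytopes. Write its points as $\delta=(\omega,\zeta,\kappa,e)$. The decisions $x_1,\dots,x_J$ observe $\omega$, and the decisions $u_1,u_2$ observe $\zeta$. The cost function is
$$g=\kappa+\sum_{i=1}^Jc_ix_i+\max_{1\le j\le J}\Big\{Jc_j(u_{k_j}-x_j)-16J(1-e_j)\Big\}.$$

For admissible decisions, $|Jc_j(u_{k_j}-x_j)|\le8J$. When $e=\mathbf e_j$, the maximum is therefore attained at the index $j$. Consequently, the average of $g$ over the $J$ points of $K$ above $\omega$ equals $\Phi_{u,v}(\omega)$, and the cost of an admissible rule is at least $\sup_\Omega\Phi_{u,v}$. Equality holds for $x_j(\omega)=u_{k_j}(\pi_j\omega)$, extended by zero outside $\Omega$. This rule is Borel when $u$ and $v$ are.

By (14) and part (i), we obtain $\gamma=\alpha$ and $\gamma_\infty=\beta$. The data were built effectively from the machine of Lemma 5, and the proof of Theorem 1 is complete.

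### 3.2 Proof of Corollary 2

For (i) we use a standard diagonal argument. Enumerate the partial computable functions $\varphi_0,\varphi_1,\dots$ from $\mathbb N$ to $\mathbb Q$. Whenever $n\ge i+5$ and $\varphi_i(n)$ is defined, remove from $[0,1]$ the open interval of centre $\varphi_i(n)$ and radius $2^{-n}$. The total length removed is at most $1/4$, so the remaining compact set has a largest element $\beta$.

The intervals can be enumerated effectively. The largest point remaining after finitely many removals is a computable rational, and these rationals decrease to $\beta$. Thus $\beta$ is upper semicomputable. Moreover, every total computable $\varphi$ satisfies $|\varphi(n)-\beta|\ge2^{-n}$ for large $n$. Apply Theorem 1 to the pair $(0,\beta)$.

Let $d(n)$ be the least $d$ with $\varepsilon_d\le2^{-n-2}$, and compute a rational $\varphi(n)$ within $2^{-n-1}$ of $\gamma_{d(n)}$. Then $\gamma_{d(n)}-\beta\ge2^{-n-1}$ for large $n$. For large $d$, choose $n$ such that $2^{-n-2}<\varepsilon_d\le2^{-n-1}$. We have $d<d(n)$, and so
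$$\gamma_d-\gamma_\infty\ge\gamma_{d(n)}-\beta\ge\varepsilon_d .$$

For (ii), consider any Turing machine. Put $\alpha_k=0$, and let $\beta_k$ be $0$ if the machine halts within $k$ steps and $1$ otherwise. Theorem 1 effectively produces a program whose pair of values is $(0,0)$ if the machine halts, and $(0,1)$ if it does not. For the second assertion, put $\beta_k=1$ and let $\alpha_k$ change from $0$ to $1$ when the machine halts.

For (iii), suppose that a computable bound exists, and let $d$ be its value for the first program just constructed. Then the machine halts if and only if $\gamma_d<1$. This inequality is decidable by [17], a contradiction.

### 3.3 Proof of Theorem 3

For (i) we argue by induction on the number of distinct information sets, the case without decisions being trivial. Let $I$ be the smallest information set, and let $K_I$ be the projection of $K$ on the corresponding coordinates.

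Fix $\zeta\in K_I$. On the compact fibre $\{\delta\in K:\delta_I=\zeta\}$, the components of the given solution with information set $I$ are constant. Freeze them, and apply the induction hypothesis to the others. This gives a polynomial rule $x^\zeta$ which satisfies the inequality on the fibre. The points of $K$ where $x^\zeta$ fails form a compact set, whose projection misses $\zeta$. Hence $x^\zeta$ satisfies the inequality whenever $\delta_I$ lies in some neighbourhood of $\zeta$.

Cover $K_I$ by finitely many of these neighbourhoods, and take a subordinate continuous partition of unity $(\psi_i)$. Since $I$ is contained in every information set,
$$\sum_i\psi_i(\delta_I)\,x^{\zeta_i}(\delta)$$
is a continuous rule. It is a solution by $\mathcal C$-convexity. Approximate its $j$th component uniformly on $K$ by a polynomial in $\delta_{I_j}$. By compactness, a close enough approximation preserves the strict inequality.

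For a bounded polyhedral program, apply this to the inequalities $g<\lambda$ and $\|x\|_\infty<1$, with $\lambda>\gamma$. They are solved by slightly shrinking a nearly optimal rule. Hence $\gamma_\infty=\gamma$.

For (ii), after rescaling the coordinates, assume that $K\subset[0,1]^m$ and that $K$ contains a ball of centre $c$ and radius $\varrho>0$. Let $x$ be an admissible rule, truncated so that it takes values in $[-1,1]^p$ everywhere. For $0<\eta\le1$ and $\delta\in K$, put $\hat\delta=(1-\eta)\delta+\eta c$. The ball of centre $\hat\delta$ and radius $\eta\varrho$ lies in $K$.

Let $X$ have independent coordinates, with $kX_i$ binomial of parameters $(k,\hat\delta_i)$. Then $x^*(\delta)=\mathbb E\,x(X)$ is an admissible polynomial rule of degree at most $mk$. The function $g$ is convex, and is bounded and Lipschitz on $[-1,1]^p\times[0,1]^m$. Therefore $g(x^*(\delta),\delta)$ exceeds the cost of $x$ by at most a constant times
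$$\mathbb E\|X-\delta\|+\mathbb P(X\notin K)=O\big(\eta+k^{-1/2}+k^{-1}\eta^{-2}\big),$$
by Chebyshev's inequality. The constants depend neither on $x$ nor on $\delta$. Taking $\eta=k^{-1/3}$ proves (ii).

The example in (iii) combines the fractional linear maps of von Neumann's paradox [19] with Monsky's use of valuations [13]. At the point of $K_j$ with parameter $\tau$,
$$P_k=(j-k)(\tau+q/\tau+j-k).$$
Since $\tau+q/\tau\ge2N$, we have $|P_k|\ge1$ for $j\ne k$. For positive unknowns, the third inequality in (1) thus amounts to $x_k+x_k'>1$ on $K_k$.

Extend the $q$-adic absolute value of $\mathbb Q$ to an ultrametric absolute value $|\cdot|_q$ on $\mathbb R$, using the classical extension theorem as in [13]. Choose $0<\eta<(\lambda-1)/N$, and put
$$x_k(t)=x'_k(t)=\begin{cases}1+\eta&\text{if }|t-k|_q<1,\\ \eta&\text{otherwise.}\end{cases}$$
On $K_k$ we have $|\delta_1-k|_q\,|\delta_2-k|_q=|q|_q<1$, so $x_k+x_k'>1$. Since $|j-k|_q=1$ for distinct $j,k\in\{0,\dots,N-1\}$, at most one $k$ satisfies $|t-k|_q<1$. Both sums in (1) are therefore at most $1+N\eta<\lambda$.

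Finally, consider a Borel solution. Integrate $x_k+x'_k>1$ along $K_k$ with respect to $d\tau/\tau$, which is invariant under $\tau\mapsto q/\tau$. Summing over $k$ gives
$$N\ln q<\sum_k\int_1^q\big(x_k(k+\tau)+x'_k(k+\tau)\big)\frac{d\tau}\tau\le\int_1^{q+N-1}\frac{2\lambda\,dt}{\max\{1,t-N+1\}}=2\lambda\,(N-1+\ln q).$$
This is the stated bound, and Theorem 3 is proved.
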